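# A TIGHT QUADRATIC LOWER BOUND FOR PROOF SEARCH WITH UNBIASED, REPEATABLE COST ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a proof harness make up for an unreliable sense of difficulty by asking again? In the model of LLM-assisted problem solving of Anonymous (2027), fixed cost estimates that are accurate within a factor $\alpha$ give competitive ratio $(H+1)\alpha^{2H}$ at height $H$. The effect of costly or imperfect evaluation is left open.

We study an evaluator that can be queried repeatedly, at a price $w\in(0,1]$ per query. Its answers are independent, unbiased, and within a factor $\alpha$ of the truth. For every fixed $\alpha>1$ and $w$, the optimal competitive ratio is $\Theta(H^2)$. More precisely, with $\sigma=1-1/\alpha$, every randomized algorithm has ratio $\Omega(w\sigma^2H^2)$, even if it knows the optimal cost and no decomposition has more than one subproblem. An algorithm that knows only $\alpha$ has ratio $O(\alpha^7(H+w\sigma^2H^2))$.

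## 1 INTRODUCTION

How much does it cost to be unsure which proof plan is easier? Anonymous (2027) models a harness as an online algorithm that calls a prover and a stochastic decomposer. Its benchmark is an oracle that knows all the underlying probabilities. Unguided search can be exponentially worse than the oracle. With estimates of the remaining work that are correct within a factor $\alpha$, their algorithm has ratio $(H+1)\alpha^{2H}$ on instances of height $H$.

This guarantee is exponential in $H$ for every fixed $\alpha>1$. The only lower bound given there for guided search concerns that particular algorithm. The paper closes by asking whether the dependence on height can be avoided, and what happens when evaluation is costly or imperfect.

Its model treats estimation differently from the other LLM calls. Proof attempts and decompositions are random, are paid for, and can be repeated. An estimate is free and never changes. We put estimation on the same footing as the other calls: the harness may buy as many independent estimates as it likes. We assume they are unbiased, so that averaging can reach any accuracy, and we ask how far this improves the ratio.

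**Our Contribution.** Let an evaluation cost $w\in(0,1]$, and measure its noise by $\sigma=1-1/\alpha$.

Our *lower bound* (Theorem 4.1) is $\Omega(w\sigma^2H^2)$. It applies to all randomized algorithms, including those that backtrack, keep many partial proofs, or judge a step by evaluating its distant descendants. The last possibility is the main obstacle, because one evaluation deep in the tree carries information about up to $H$ choices. We show that progress requires many *consecutive* good choices. This lets us charge each evaluation to at most one choice.

Our *upper bound* (Theorem 5.3) is $O(\alpha^7(H+w\sigma^2H^2))$, for an algorithm that is told only $\alpha$. Its main ingredient selects a route of expected cost at most $1+\varepsilon$ times the optimum $V$, using $O(V/\varepsilon)$ calls for fixed $\alpha$. By comparison, estimating each of $V$ candidates to accuracy $\varepsilon$ would take on the order of $V/\varepsilon^2$ calls.

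Together these give
$$\text{optimal ratio}=\Theta(w\sigma^2H^2)\qquad\text{for }1<\alpha\le2\text{ and }H\ge 1/(w\sigma^2),$$
with absolute constants. They also give $\Theta(H^2)$ for any fixed $\alpha>1$ and $w$. Repetition therefore removes the exponential factor, but it cannot recover the ratio $H+1$ that exact estimates allow.

## 2 RELATED WORK

The search model, the description of the oracle, and the plan of selecting a route and then recursing are due to Anonymous (2027). Two further lines of work are relevant.

### 2.1 Search with Imperfect Value Functions

Proportional errors in a heuristic can make A* take exponential time (Pearl, 1984). For language models, Rohatgi et al. (2025) control error amplification by stochastic backtracking. Zhu & Lu (2026) and Golowich et al. (2026) prove upper and lower bounds for guided sampling and particle methods. These three papers sample from a target distribution with a fixed approximate value function. They do not compare the cost of buying accuracy with that of an optimal search policy. On the practical side, Jain et al. (2026) develop cost-aware proof search over AND/OR graphs.

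### 2.2 Pandora's Box and Best-Arm Identification

The oracle follows the reservation rule of Weitzman (1979). Kalayci et al. (2025) and Dughmi et al. (2026) study single-level LLM search with unknown distributions or costly verification.

At one statement, our problem resembles pure exploration with infinitely many arms (Aziz et al., 2018; Gong & Sellke, 2023). There, finding an arm of frequency $p$ and advantage $\delta$ takes $\Omega(1/(p\delta^2))$ samples; see Mannor & Tsitsiklis (2004) for finitely many arms. Our lower bound uses the same change-of-measure idea for each edge. The new parts are the construction and the accounting across levels.

Our algorithm uses elimination with increasing sample sizes, as in Feige et al. (1994) and Even-Dar et al. (2006). Hedging between many rough evaluations and a few careful ones is familiar from Hyperband (Li et al., 2018). We derive the schedule for this hedge from the reservation equation.

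## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 Stochastic Decomposers

We use the stochastic model of Anonymous (2027). The goal is to certify a root statement $r$. Three operations of unit cost are available at a revealed statement $a$.

1. A **direct attempt** certifies $a$ with probability $q_a$.
2. A **decomposition call** reveals a finite set $A\sim Q_a$ of child statements.
3. A **conditional attempt** proves, with probability $q_{a,A}$, that a revealed set $A$ implies $a$. Once this has succeeded and all of $A$ is certified, so is $a$.

Outcomes are independent, verification is free, and distinct subproblems share no proofs. Some statements may be certified from the start. The *full height* $H$ is the largest number of initially uncertified statements on a downward path.

Let $V(a)$ be the least expected cost of certifying $a$ for an oracle that knows all distributions and success probabilities. Put $\mathrm{OPT}=V(r)$. The direct route at $a$ and the route through $A$ have costs
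$$d_a=\frac1{q_a},\qquad X_a(A)=\frac1{q_{a,A}}+\sum_{b\in A}V(b),$$
with $X_a(\emptyset)=d_a$. As in that paper, we assume that $X_a(A)$ is finite almost surely. We rely on one of its results.

**Theorem 3.1** (Anonymous, 2027, Theorem 5.2)**.** *In an instance of finite height, every initially uncertified statement has $V(a)=\min\{d_a,\rho_a\}$, where $\rho_a$ is the unique solution of*
$$\mathbb E_{A\sim Q_a}\big[(\rho_a-X_a(A))^+\big]=1. \tag{3.1}$$

### 3.2 Repeatable Evaluators

We add a fourth operation, of cost $w\in(0,1]$. An **evaluation** names a revealed route, direct or otherwise. If the route has cost $X$, the answer is an independent sample $Y$ from a distribution attached to that route, with
$$\mathbb E[Y]=X,\qquad X/\alpha\le Y\le\alpha X. \tag{3.2}$$
Here $X$ is the cost defined above, regardless of work already done, and $Y=\infty$ if $X=\infty$. The oracle needs no evaluations, so OPT is unchanged.

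Throughout, $\alpha>1$ and $\sigma=1-1/\alpha$. Expanding $\mathbb E[(\alpha X-Y)(Y-X/\alpha)]\ge0$ gives
$$\operatorname{Var}(Y)\le\alpha\sigma^2X^2. \tag{3.3}$$
An algorithm has ratio $R$ at height $H$ if its expected total cost is at most $R\cdot\mathrm{OPT}$ for every instance of full height at most $H$ and every evaluator satisfying (3.2).

**Example 3.2** (Recognizing a useful decomposition)**.** Suppose direct proof is impossible, and a route costs $990$ with probability $1/10$ and $1010$ otherwise. Then $V=1000$, and the oracle finds a cheaper route in ten calls on average. A harness with $\alpha=2$ may need hundreds of evaluations to tell the two kinds apart. Choosing blindly loses only about one percent, but this loss can recur at every level.

## 4 A QUADRATIC LOWER BOUND

**Theorem 4.1** (Noisy guidance)**.** *Let $\alpha>1$, $w\in(0,1]$ and $H\ge1$. For every randomized online algorithm, there are a finite instance of full height $H$ and an evaluator satisfying (3.2) such that*
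$$\mathbb E[C_{\mathrm{ALG}}]\ge10^{-9}\,w\sigma^2H^2\,\mathrm{OPT}.$$
*In this instance each decomposition has at most one child, and conditional attempts always succeed. The bound holds even if the algorithm is told $H$, $\mathrm{OPT}$ and the law of $Y/X$, which is the same for all routes of finite cost.*

We have not optimized the constant. The instances have large OPT and many alternative decompositions.

### 4.1 The hard instances

Number the levels downward, from $L=H+17$ at the root to $18$ at the bottom. Let $M$ be a sufficiently large multiple of $2(L+1)!$, and set
$$x_k=\frac{M}{k(k+1)},\qquad s_k=x_{k-1}-x_k=\frac{2x_{k-1}}{k+1},\qquad p_k=\frac1{s_k/4-1}. \tag{4.1}$$
For $19\le k\le L$, the number $s_k/4$ is an integer, and we may assume $s_k\ge16$. Let $N$ be a sufficiently large common multiple of the corresponding integers $1/p_k$.

Each node has a *value* $v$, and the root has value $x_L$. A node at level $k$ is *cheap* if $v<x_k/8$. No node is initially certified.

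- A node that is cheap or lies at level 18 is terminal. Its decomposer returns $\emptyset$, and direct attempts succeed with probability $1/v$.
- At any other node, direct attempts fail. The decomposer returns one of $N$ children uniformly at random, and conditional attempts succeed. A uniformly random set of exactly $p_kN$ children are *good* and have value $v-s_k/4$. The rest are *bad* and have value $v+s_k$.

The good sets are chosen independently and hidden from the algorithm. An edge has the label of its lower endpoint and the level of its upper endpoint. Since $s_k/4\le x_k/36$ for $k\ge19$, all values are at least $x_L/16>1$.

The evaluator returns $Y=X(1+\sigma\xi)$, where $\xi$ has density $\cos^2(\pi u/2)$ on $[-1,1]$. This satisfies (3.2), since $1-\sigma=1/\alpha$ and $1+\sigma\le\alpha$.

**Lemma 4.2.** *Every node has $V=v$. In particular, $\mathrm{OPT}=x_L\le M/H^2$.*

### 4.2 Why the search is expensive

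The intuition is as follows. Along bad edges the value at level $k$ is $x_k$, so choosing blindly leads to a final proof of cost $\Theta(M)$. To avoid this, the algorithm must reach a cheap node.

At level $k$, about one child in $M/k^3$ is good, and its relative advantage is of order $1/k$. Recognizing one should therefore take about $(M/k^3)\sigma^2k^2$ evaluations. Reaching a cheap node near level $k$ takes on the order of $k$ good edges. The total is about $\sigma^2M$ evaluations, whichever $k$ the algorithm aims for.

To make this rigorous, we count only some of the good edges. Call a revealed edge *productive* if:

- it is good, and so is the edge immediately above it;
- its lower endpoint is not cheap;
- another good edge has been revealed somewhere below it.

Give an edge of level $j$ the *weight* $1/(j+1)$.

**Lemma 4.3** (Cheap nodes need productive edges)**.** *If a cheap node has been revealed, the productive edges have total weight at least $1/20$.*

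Appendix A proves both lemmas. It then shows that $n$ operations produce expected productive weight $O(n/(\sigma^2M))$, up to a negligible term, and deduces the theorem.

## 5 A MATCHING ALGORITHM

The reservation equation limits how rare a useful route can be. If the oracle waits for routes that save a fraction $\delta$ of $\rho_a$, they have frequency $1/(\delta\rho_a)$. So only about $\delta\rho_a$ candidates need to be examined at accuracy $\delta$. Our algorithm does this at all dyadic accuracies, from coarse to fine.

### 5.1 Comparing routes

**Lemma 5.1** (Knockout)**.** *Given $n$ routes of finite cost and a tolerance $\delta>0$, one can select a route whose expected cost is at most $e^\delta$ times the least of their costs, using at most $(n-1)(4+576\alpha^5\sigma^2/\delta^2)$ evaluations.*

### 5.2 Recursive coarse-to-fine search

Let $K=2^J$ be a guess for the height. Put $\kappa=\lceil e\alpha\rceil$, $u_{-1}=0$, and $u_j=\exp(-2^{-j})$ for $0\le j\le J$.

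> **Coarse-to-fine search: $\mathrm{Prove}_K(a)$**
>
> (1) **Check.** If $a$ is certified, return.
>
> (2) **Scout.** For $t=1,2,\dots$, make $\kappa$ direct attempts, returning if one succeeds. Then draw a decomposition and evaluate it once. Stop at the first time $T$ at which one of these evaluations is at most $T$. Make that route the incumbent, and set $B=\kappa T$.
>
> (3) **Refine.** For $j=0,\dots,J$, draw a Poisson number of new decompositions, with mean $B(u_j-u_{j-1})$. Run a knockout of tolerance $2^{-j-1}$ on them and the incumbent. The winner becomes the incumbent.
>
> (4) **Commit.** If the incumbent is empty, make direct attempts until one succeeds. Otherwise make conditional attempts until one succeeds, and call $\mathrm{Prove}_K$ on each child.

Step (2) adapts the stopping rule of Anonymous (2027), but uses it only to set a scale and a fallback. The full algorithm runs $\mathrm{Prove}_K(r)$ for $K=1,2,4,\dots$. It abandons a run upon calling an uncertified node at depth $K$, where the root has depth zero.

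Let $Z$ be the cost $X_a(A)$ of the route chosen in step (4), with $Z=0$ if the call returns earlier.

**Lemma 5.2** (Nearly lossless selection)**.** *We have $\mathbb E[Z]\le e^{1/K}V(a)$. Steps (2) and (3) have expected cost at most $\Gamma_KV(a)$, where $\Gamma_K=C\alpha^7(1+w\sigma^2K)$ and $C$ is an absolute constant.*

Over $K$ levels, these losses multiply to at most $e$.

**Theorem 5.3** (Quadratic upper bound)**.** *Under (3.2), the algorithm, given only $\alpha$, has expected cost*
$$O\big(\alpha^7(H+w\sigma^2H^2)\big)\cdot\mathrm{OPT}$$
*on every instance of full height at most $H$.*

The analysis also covers biased evaluators. Only the bias is raised to a power that grows with $H$.

**Corollary 5.4.** *Suppose (3.2) holds with each route cost $X$ replaced by a fixed $\widehat X\in[X/\beta,\beta X]$, where $\beta\ge1$. Then the same algorithm has ratio $O(\beta^{2H}\alpha^7(H+w\sigma^2H^2))$.*

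The proofs are in Appendix B.

## 6 CONCLUSION

With independent, unbiased estimates of fixed accuracy and price, the best ratio for recursive proof search is $\Theta(H^2)$. In the matching range, the ratio $w\sigma^2H^2$ is, up to constants, the price of one estimate with relative error $1/H$. Committing to one route at each statement is then optimal up to a constant factor.

Our bounds do not match when $w\sigma^2H\ll1$, and we have not determined the dependence on large $\alpha$. We also leave open whether the upper bound survives if only the variance of the estimates is bounded.

## AI DECLARATION

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

# APPENDIX

## A PROOFS FOR THE LOWER BOUND

### A.1 Proof of Lemma 4.2

*Proof.* We induct upward. A terminal node has $V=d_a=v$. At any other node, $d_a=\infty$. A route there costs $1+v-s_k/4$ with probability $p_k$, and $1+v+s_k$ otherwise. Hence
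$$\mathbb E[(v-X)^+]=p_k(s_k/4-1)=1,$$
and Theorem 3.1 gives $V=v$. □

### A.2 Proof of Lemma 4.3

*Proof.* A bad child is never cheap. Indeed, if its parent is at level $j$, its value is at least $x_j/8+s_j\ge x_{j-1}/8$.

Consider the path to a cheap node of value $v$ at level $k$. Its final edge is good, and no earlier node is cheap. By construction,
$$v=x_k-\frac54\sum_{\text{good edges}}s_j,$$
where $j$ is the level of the edge. Since $v<x_k/8$, the sum exceeds $7x_k/10$.

The final edge contributes $s_{k+1}=2x_k/(k+2)\le x_k/10$.

Next consider the nonfinal good edges that do not immediately follow a good edge. Their levels are at least $k+2$, and no two are consecutive. Extend the decreasing sequence $s_j$ to all $j>k$ by (4.1). These edges contribute at most
$$s_{k+2}+s_{k+4}+\cdots\le\frac12\sum_{j\ge k+1}s_j=\frac{x_k}2.$$

The remaining good edges thus contribute more than $x_k/10$. They are all productive, because the final edge lies below them. Each satisfies $s_j=2x_{j-1}/(j+1)\le2x_k/(j+1)$, so their weights sum to more than $1/20$. □

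### A.3 Two facts about Hellinger distance

For densities $f$ and $g$, write $h(f,g)=\|\sqrt f-\sqrt g\|_2$. Thus $\int\sqrt{fg}=1-h^2/2$.

**Lemma A.1.** *Let $f_X$ be the density of $X(1+\sigma\xi)$. Then $h(f_X,f_{X'})\le(4/\sigma)\,|\ln(X/X')|$.*

*Proof.* Let $\phi(u)=\cos(\pi u/2)$ on $[-1,1]$, and $\phi=0$ elsewhere. This function is Lipschitz, with $\|\phi\|_2=1$ and $\|\phi'\|_2=\pi/2$. With $u=(y/X-1)/\sigma$, we have $\sqrt{f_X(y)}=(\sigma X)^{-1/2}\phi(u)$. Its derivative with respect to $\ln X$ is, almost everywhere,
$$-(\sigma X)^{-1/2}\Big(\tfrac12\phi(u)+(u+1/\sigma)\phi'(u)\Big).$$
This has $L^2(dy)$ norm at most $\frac12+(1+1/\sigma)\frac\pi2\le4/\sigma$. Integrate over $\ln X$ and apply Minkowski's inequality. □

The next lemma is a variant of the subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2021). We prove the form we need.

**Lemma A.2.** *Let $P_0,P_1$ be laws of a sequence of $n$ observations. Each step is declared informative or not, as a function of the earlier observations. Suppose that, given any past possible under both laws, the conditional laws agree at uninformative steps and have $h\le\eta$ at informative steps. Let $I$ count the informative steps. Then every event $E$ satisfies*
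$$P_1(E)\le4P_0(E)+8\eta^2\,\mathbb E_0[I].$$

*Proof.* Let $f^i_t$ be the density of the first $t$ observations under $P_i$. Let $S$ be the event that $f^1_t>4f^0_t$ for some $t\le n$. Let $\tau$ be the first such $t$, with $\tau=n$ outside $S$.

Let $a_t$ be the affinity $\int\sqrt{f^0f^1}$ of the two laws of the sequence stopped at $\min\{t,\tau\}$. Then $a_0=1$. Writing $h_t$ for the conditional distance at step $t$,
$$a_{t-1}-a_t=\int_{\{\tau\ge t\}}\sqrt{f^0_{t-1}f^1_{t-1}}\;\frac{h_t^2}{2}\le\eta^2P_0(\text{step }t\text{ is informative}).$$
The inequality uses $f^1_{t-1}\le4f^0_{t-1}$ on $\{\tau\ge t\}$. Summing over $t$, the stopped laws have squared distance $2(1-a_n)\le2\eta^2\mathbb E_0[I]$.

On $S$ we have $(\sqrt{f^1_\tau}-\sqrt{f^0_\tau})^2\ge f^1_\tau/4$, so $P_1(S)\le8\eta^2\mathbb E_0[I]$. Outside $S$ we have $f^1_n\le4f^0_n$, so $P_1(E\setminus S)\le4P_0(E)$. □

### A.4 Counting productive edges

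Fix the algorithm's random bits and a number $n\le M$ of operations. The *shadow run* consists of the first $n$ operations, with two changes.

- Every direct attempt fails.
- A decomposition call at a nonterminal node of level $j$ returns a uniformly random unseen child. That child is labelled good independently with probability $p_j$.

Values, terminal nodes and route costs are determined from the labels as before. Thus the route to a child of value $v$ costs $1+v$. The direct route costs $v$ at a terminal node and $\infty$ elsewhere.

**Lemma A.3.** *The total weight $W$ of productive edges at the end of the shadow run satisfies*
$$\mathbb E[W]\le\frac{204800\,n}{\sigma^2M}+\frac{64H(L+1)^5}{M}.$$

*Proof.* Let $\mathcal H_t$ be the history before operation $t$, including the hidden labels of revealed edges. Call $t$ *eligible* if operation $t$ decomposes a nonterminal node whose incoming edge is good and whose good children would not be cheap. Eligibility is determined by $\mathcal H_t$. Every productive edge is created at an eligible time.

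For eligible $t$, let $e_t$ be the new edge and $j$ its level. Let $E_t$ be the event that a good edge is later revealed below $e_t$. Then $e_t$ is productive exactly when it is good and $E_t$ occurs.

Say that an evaluation *concerns* a node $b$ if it names the route from $b$'s parent to $b$, or the direct (equivalently, empty) route at $b$. Let $I_t$ count the evaluations that concern a node below $e_t$ and precede the first revelation of a good edge below $e_t$. The nodes below $e_t$ include its lower endpoint.

**One edge.** Condition on $\mathcal H_t$. Record all subsequent outcomes and labels, except the label of $e_t$. Freeze the record once a good edge is revealed below $e_t$. Let $P_1$ and $P_0$ be its laws when $e_t$ is good and bad, respectively. In both cases the algorithm's next operation is the same function of the record.

Before the freeze, every revealed node below $e_t$ is reached from its lower endpoint through bad edges. That endpoint is not cheap under either law, and bad children are never cheap. So none of these nodes is cheap, and the same ones are terminal under both laws. Values elsewhere do not depend on the label of $e_t$. The two laws therefore differ only at the evaluations counted by $I_t$.

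At such an evaluation, either both route costs are infinite, or they are both at least $x_{j-1}/8$ and differ by $5s_j/4$. In the second case their logarithms differ by at most $10s_j/x_{j-1}=20/(j+1)$. By Lemma A.1, we may apply Lemma A.2 with $\eta=80/(\sigma(j+1))$. This gives
$$\Pr[e_t\text{ productive}\mid\mathcal H_t]=p_jP_1(E_t)\le\frac{p_j}{1-p_j}\,\mathbb E\Big[\mathbf 1_{\{e_t\text{ bad}\}}\big(4\cdot\mathbf 1_{E_t}+8\eta^2I_t\big)\Bigm|\mathcal H_t\Big].$$
Since $s_j\ge16$,
$$p_j\le\frac{p_j}{1-p_j}=\frac1{s_j/4-2}\le\frac8{s_j}\le\frac{4(j+1)^3}{M}. \tag{A.1}$$
Multiply the previous bound by the weight $1/(j+1)$ and sum over eligible times. The powers of $j+1$ cancel in the term containing $I_t$, leaving
$$\mathbb E[W]\le\frac{16(L+1)^2}{M}\,\mathbb E\sum_t\mathbf 1_{E_t}+\frac{204800}{\sigma^2M}\,\mathbb E\sum_t\mathbf 1_{\{e_t\text{ bad}\}}I_t. \tag{A.2}$$

**All edges.** Each good edge lies below at most $H$ edges. By (A.1) and $n\le M$, the expected number of revealed good edges is at most $4(L+1)^3$. So the first sum in (A.2) has expectation at most $4H(L+1)^3$.

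For the second sum, suppose that an evaluation concerning $b$ is counted by $I_t$ and that $e_t$ is bad. Then every edge from $e_t$ down to $b$ is bad, while the edge immediately above $e_t$ is good. So $e_t$ is the edge just after the *last* good edge on the path to $b$. This determines $t$. Each evaluation is therefore counted at most once, and the second sum is at most $n$. □

### A.5 Proof of Theorem 4.1

*Proof.* Take $n=\lfloor10^{-8}\sigma^2M\rfloor$. By Lemma 4.3, Lemma A.3 and Markov's inequality, the shadow run reveals a cheap node with probability at most $20\,\mathbb E[W]$. This is at most $0.05$ for large $M$, uniformly in the algorithm and in $N>n$.

Now couple the shadow run with the real run on the random instance. By Lemma 4.2, the laws of proof outcomes and evaluations depend only on the labels of revealed edges. Given those labels, the unseen good children of a node remain uniformly placed. The runs can separate in two ways.

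**A decomposition call differs.** A real call repeats a child with probability at most $n/N$. If it returns a new child, the probability that this child is good differs from $p_j$ by at most $n/(N-n)$. The total probability of a discrepancy is at most $2n^2/(N-n)$, which is below $0.01$ for large $N$.

**A direct attempt succeeds.** Until a cheap node is revealed, each attempt succeeds with probability at most $8/x_{18}=2736/M$. The probability of such a success within $n$ operations is below $0.01$.

Thus, with probability more than $1/2$, none of the first $n$ real operations is a successful direct attempt. Since no node is initially certified, the root is then still uncertified. Every operation costs at least $w$, so for large $M$,
$$\mathbb E[C_{\mathrm{ALG}}]\ge\frac{wn}2\ge10^{-9}w\sigma^2M\ge10^{-9}w\sigma^2H^2\,\mathrm{OPT}.$$
This remains true after averaging over the algorithm's random bits, so it holds for some instance in the family. All instances share $H$, OPT and the noise law, so the algorithm may be told these. □

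## B PROOFS FOR THE ALGORITHM

### B.1 Proof of Lemma 5.1

*Proof.* A *match* of tolerance $\eta$ evaluates each of two routes $m=\lceil2\alpha^5\sigma^2/\eta^2\rceil$ times and keeps one with the smaller average.

Let the two costs be $X$ and $(1+\gamma)X$, with $\gamma>0$. If $1+\gamma>\alpha^2$, the cheaper route always wins. Otherwise, by (3.3), the difference of the averages has variance at most $2\alpha^5\sigma^2X^2/m\le\eta^2X^2$. By Chebyshev's inequality, the expected excess cost of the winner is at most
$$\gamma X\min\{1,\eta^2/\gamma^2\}\le\eta X.$$

In round $i=0,1,\dots$, pair up the surviving routes, with one bye if necessary. Play matches of tolerance $\eta_i=(\delta/4)(3/4)^i$. Consider the match, if any, of a cheapest survivor. It shows that the least surviving cost grows by a factor of at most $1+\eta_i$ in conditional expectation. Since $\sum_i\eta_i=\delta$, the overall factor is at most $e^\delta$.

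The number of survivors minus one at least halves in each round, so round $i$ has at most $(n-1)2^{-i}$ matches. The number of evaluations is at most
$$(n-1)\sum_{i\ge0}2^{-i}\Big(2+\frac{64\alpha^5\sigma^2}{\delta^2}\big(\tfrac{16}9\big)^i\Big)=(n-1)\Big(4+\frac{576\alpha^5\sigma^2}{\delta^2}\Big).\qquad\square$$

### B.2 Proof of Lemma 5.2

*Proof.* Assume $a$ is uncertified, and drop it from the notation. Let $X$ be the cost of a random decomposition and $F$ its distribution function. Put
$$p=F(\rho),\qquad y=\mathbb E[X\mid X\le\rho],\qquad\Phi(z)=\int_0^zF(x)\,dx=\mathbb E[(z-X)^+].$$
Equation (3.1) says that $p>0$ and $\rho=y+1/p$. Also $\Phi(z)\ge\mathbb E[(z-X)\mathbf 1_{\{X\le\rho\}}]=p(z-y)$. Hence
$$\int_0^\infty e^{-\Phi(z)}\,dz\le y+\int_y^\infty e^{-p(z-y)}\,dz=\rho. \tag{B.1}$$

**Scouting.** Define $T$ from an infinite stream of decompositions and evaluations, independently of the direct attempts. Suppose that the first route of cost at most $\rho$ arrives at time $\tau$ and costs $X_\tau$. Its evaluation is at most $\alpha X_\tau$, so
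$$T\le\max\{\tau,\lceil\alpha X_\tau\rceil\}\le\tau+\alpha X_\tau.$$
Thus $\mathbb E[T]\le1/p+\alpha y\le\alpha\rho$.

Scouting also ends at the first direct success. So it has at most $\min\{\alpha\rho,d\}\le\alpha V$ iterations in expectation, each of cost at most $\kappa+2$.

Let $\mathcal E$ be the event that step (3) is reached. Then $\Pr[\mathcal E\mid T]=(1-q)^B$. Since $B(1-q)^B\le1/q=d$,
$$\mathbb E[B\mathbf 1_{\mathcal E}]\le\min\{\kappa\alpha\rho,\ d\}\le\kappa\alpha V. \tag{B.2}$$

**Quality of the chosen route.** Condition on $\mathcal E$ and on the scouting history. Let $G_j$ be the least cost among the new routes of stage $j$, with $G_j=\infty$ if there are none. These draws do not depend on the knockouts, so we may first condition on all of them.

The initial incumbent costs at most $\alpha T\le B/e$. The tolerances from stage $j$ onward sum to at most $2^{-j}$. Applying Lemma 5.1 stage by stage, the conditional expectation of $Z$ is at most
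$$\min\Big\{B,\ \min_{0\le j\le J}G_j/u_j\Big\}.$$

The numbers of draws are independent Poisson variables, so
$$\Pr\big[\min_jG_j/u_j>z\big]=\exp\Big(-\sum_{j=0}^JB(u_j-u_{j-1})F(u_jz)\Big).$$
For $z\le B$, the sum is at least $\sum_j(u_jz-u_{j-1}z)F(u_jz)$. This is an upper Riemann sum for $\Phi(u_Jz)$. By (B.1),
$$\mathbb E[Z\mid\mathcal E,\text{ scouting history}]\le\int_0^Be^{-\Phi(u_Jz)}\,dz\le\min\{B,\ e^{1/K}\rho\}.$$
Together with (B.2), this gives $\mathbb E[Z]\le\min\{d,e^{1/K}\rho\}\le e^{1/K}V$.

**Cost of refinement.** The Poisson means sum to at most $B$, and the mean in stage $j$ is at most $B2^{-j}$. In each knockout, the quantity $n-1$ of Lemma 5.1 is the number of new routes. Given $B$, the expected cost of step (3) is therefore at most
$$5B+576\,w\alpha^5\sigma^2\sum_{j=0}^JB2^{-j}4^{j+1}\le B\big(5+4608\,w\alpha^5\sigma^2K\big).$$
Apply (B.2), add the cost of scouting, and use $\kappa\le4\alpha$. □

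### B.3 Proofs of Theorem 5.3 and Corollary 5.4

*Proof of Theorem 5.3.* Assume $H\ge1$ and fix $K$. Consider a modified run in which calls at depth $D=\min\{K,H\}$ return successfully at no cost. Nodes at depth $H$ are initially certified. Hence the actual run, whether abandoned or not, is a prefix of the modified run.

Set $R_0=1$ and $R_i=\Gamma_K+e^{1/K}R_{i-1}$. We claim that a call at a node $a$ of depth $D-i$ has expected cost at most $R_iV(a)$, whatever the earlier history. This is clear for $i=0$.

For $i\ge1$, the recursive calls use fresh randomness. Given a nonempty chosen route $A$, step (4) therefore has expected cost at most
$$\frac1{q_{a,A}}+R_{i-1}\sum_{b\in A}V(b)\le R_{i-1}Z.$$
An empty route costs $d_a=Z$. Lemma 5.2 completes the induction.

The run with guess $K$ thus has expected cost at most
$$R_D\,\mathrm{OPT}\le e(1+K\Gamma_K)\,\mathrm{OPT}=O\big(\alpha^7(K+w\sigma^2K^2)\big)\,\mathrm{OPT}.$$
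A run with $K\ge H$ is never abandoned. Summing over the powers of two below $2H$ proves the theorem. □

*Proof of Corollary 5.4.* Let $\widehat\rho$ solve (3.1) for the costs $\widehat X$. Since
$$\mathbb E[(\beta\rho-\widehat X)^+]\ge\beta\,\mathbb E[(\rho-X)^+]\ge1,$$
we have $\widehat\rho\le\beta\rho$. The proof of Lemma 5.2 applies to the costs $\widehat X$, with $\min\{d,\widehat\rho\}\le\beta V$ in place of $V$.

Selection therefore has expected cost at most $\beta\Gamma_KV$. Converting the chosen $\widehat X$ back to a true cost gives $\mathbb E[Z]\le\beta^2e^{1/K}V$. The induction above now holds with $R_i=\beta^2(\Gamma_K+e^{1/K}R_{i-1})$. It has at most $H$ steps, so the bound grows by a factor of at most $\beta^{2H}$. □
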